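# Gradient Tree Boosting Run Forever Is Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares gradient boosting, if it is never stopped, ends up interpolating its training sample. We prove that it nevertheless learns the regression function. The weak learners are optimally fitted regression trees with any fixed number $k\ge5$ of leaves, each holding at least $\log\log n$ observations. The dimension is any fixed $d\ge2$, and the noise is Gaussian. With step size $\nu$, the asymptotic truncated error is at most a constant times a power of $\nu$, uniformly over all late iterations and in the limit. Any vanishing step size therefore gives consistency, without early stopping, penalty or randomization. When $k\ge d+1$, this holds for every square integrable regression function. The proof rests on the solution of an extremal problem for tree partitions, which determines how much noise a single tree can fit.

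## 1 Introduction

Gradient boosting (Friedman, 2001) repeatedly fits a small regression tree to the current residuals and adds a fraction $\nu$ of it to the predictor. Consistency proofs for boosting usually stop the iterations early (Bühlmann and Yu, 2003; Zhang and Yu, 2005; Bartlett and Traskin, 2007). Biau and Cadre (2017) asked what can be said when the iterations go on forever. They proved convergence to the minimal empirical risk, and obtained consistency by adding a penalty and confining the trees to a grid with far fewer cells than observations. With unrestricted cuts, they observed, the empirical minimizer reproduces the noisy responses and is undetermined elsewhere. They regarded this as a typical case of overfitting.

The algorithm, however, selects one particular minimizer. Wyner et al. (2017) argued from experiments that boosted trees fit the noise so locally that prediction is unharmed; see also Curth et al. (2024). The rigorous results closest to this picture concern other models. Arnould et al. (2023) proved consistency of interpolating median forests, whose cuts ignore the responses. For Gaussian features in growing dimension, minimum $\ell^1$-norm interpolation and its link with boosting are well understood (Koehler et al., 2021; Liang and Sur, 2022; Wang et al., 2022; Su et al., 2026). These conclusions can fail even for sub-Gaussian features (Barzilai and Shamir, 2026), and they do not apply to trees in fixed dimension.

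Our main result, Theorem 4.1, is that **the interpolant selected by gradient tree boosting is consistent as $\nu\to0$, for every dimension $d\ge2$ and every tree size $k\ge5$.** The reason is geometric. When $d\ge2$, an observation lies in small boxes of many different shapes, which hardly overlap away from that observation. Small steps spread its noise over many of these boxes. Their contributions add up at the observation and average out elsewhere.

Section 2 describes the algorithm. In Section 3 we show that the relevant gain of a $k$-leaf tree on pure noise is $2\Theta(k,d)\log\log n$, for an explicit integer $\Theta(k,d)$, and deduce that boosting follows a path of nearly minimal length. Section 4 proves that such a path cannot overfit. Section 5 contains three technical lemmas.

The result has limits. Each tree is an exact least squares fit, as in Algorithm 2 of Biau and Cadre (2017), and we do not treat top-down tree growing. The noise is Gaussian, and leaves have a slowly growing minimal size. The asymptotics are driven by $\log\log n$, so no practical rate is claimed.

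## 2 Gradient tree boosting

### 2.1 Mathematical context

Fix $d\ge2$ and $k\ge5$. A *box* is a product of subintervals of $[0,1]$, called its sides. A *tree* is a function that is constant on each leaf of a partition of $[0,1]^d$ obtained by at most $k-1$ recursive axis-parallel cuts. We observe i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ satisfying the following assumptions.

**A1.** The law $P$ of $X_1$ has a continuous positive density on $[0,1]^d$.

**A2.** $Y_i=F^\star(X_i)+\sigma\xi_i$, where $\sigma>0$ and $\xi_i$ is standard normal and independent of $X_i$.

**A3.** $F^\star$ belongs to the closure in $L^2(P)$ of the linear span of the trees.

If $k\ge d+1$, indicators of orthants are trees, so A3 only says that $F^\star\in L^2(P)$. We measure the error of a predictor by
$$\Delta(F)=\int\min(1,|F-F^\star|)\,dP .$$

Throughout, $L=\log\log n$, and $N(B)$ is the number of $X_i$ in $B$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean product and norm of $\mathbb R^n$. When they are applied to a function, it is identified with its values at $X_1,\dots,X_n$.

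### 2.2 The algorithm

Let $m=m_n$ be an integer with $L\le m\le L^2$, and let $\mathscr P$ be the cone of trees all of whose leaves satisfy $N(B)\ge m$. The choice $m=\lceil L\rceil$ gives $m\le5$ for all $n\le10^{60}$.

> **Gradient Boosting Algorithm.** Choose $\nu=\nu_n\in(0,1]$ and set $F_0=0$. For $t\ge0$, let $r_t=(Y_i-F_t(X_i))_{i\le n}$ and
> $$f_{t+1}\in\arg\min_{f\in\mathscr P}\|r_t-f\|,\qquad F_{t+1}=F_t+\nu f_{t+1}.$$

Ties, including the position of a cut between observations, are broken by any measurable rule. Define
$$\gamma(r)=\max_{f\in\mathscr P,\ \|f\|=1}\langle r,f\rangle,\qquad\gamma_t=\gamma(r_t),\qquad V_t=\nu\sum_{j<t}\gamma_j .$$
Since $\mathscr P$ is a cone, $\langle r_t,f_{t+1}\rangle=\|f_{t+1}\|^2=\gamma_t^2$. Thus $V_t$ is the length of the path, and
$$\|r_{t+1}\|^2=\|r_t\|^2-\nu(2-\nu)\gamma_t^2.\tag{1}$$
The function $\gamma$ is a norm on the span of $\mathscr P$ in $\mathbb R^n$. By (1), the projection of $r_t$ on this span decays geometrically. As $\sup|f_{t+1}|\le\gamma_t$, the iterates converge uniformly to a function $F_\infty$.

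In the proofs we take $\sigma=1$, by scaling, and $n$ large. The constants $C,c>0$ depend only on $d,k,P$ and may change from line to line. "With high probability" means with probability tending to one. All $o(\cdot)$ terms are uniform over iterations and trees.

## 3 Behavior of the algorithm on the sample

For $s\ge3$, set
$$J_s=\min\Big(d-1,\Big\lfloor\frac{s-1}2\Big\rfloor\Big),\qquad M_s=1+(2J_s+1)(s-2J_s-1),$$
and define
$$\Theta=\max_{3\le s\le k-2}\big\{(J_s-1)(k-1-s)+\min(k-1-s,M_s)\big\},\qquad\lambda=\sqrt{2\Theta L}.\tag{2}$$
For $k=5,\dots,11$, the values of $\Theta$ are $1,1,2,3,4,4,5$ when $d=2$, and $1,1,2,3,4,6,8$ when $d=3$.

**Theorem 3.1.** *Assume A1 and A2. With high probability:*

*(i) $\gamma(r)\ge c\lambda\|r\|/\sqrt n$ for all $r\in\mathbb R^n$;*

*(ii) there is a vector $u$ with $\|u-\xi\|=o(\sqrt n)$ and $\gamma(u)\le(1+o(1))\lambda$;*

*(iii) $|\langle r,\xi\rangle|\le(1+o(1))\,n\gamma(r)/\lambda+o(\sqrt n)\|r\|$ for all $r\in\mathbb R^n$.*

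Part (i) is Lemma 5.3. Together with (1), it shows that $F_\infty$ interpolates the data. Part (iii) shows that the constant in (ii) is optimal. This exact match yields the next theorem.

**Theorem 3.2.** *Assume A1–A3. Fix a small $\varepsilon>0$, suppose that $\nu\le\varepsilon^4$, and let $t_0=\lceil\sqrt n/\nu\rceil$. With high probability, for all $t\ge t_0$, we have $\|r_t\|\le2\sqrt n$,*
$$\lambda V_t\le n-\sqrt n\,\|r_t\|+C\varepsilon n,$$
*and $\|r_t-\alpha_t\xi\|\le C\varepsilon\sqrt n$ for some $\alpha_t\in[-3,3]$.*

### 3.1 Counting trees

A *container* is a box of volume at least $1/n$ whose sides have the form $[j2^{-a-1},(j+2)2^{-a-1}]$, with integers $a,j\ge0$. There are at most $Cn2^{-i}(\log n)^{d-1}$ containers with $2^i\le n\operatorname{vol}Q<2^{i+1}$.

To each box $B$ of volume at least $1/n$ we assign a container $Q(B)\supset B$ whose sides are at most four times longer. A smaller box is first enlarged to volume $1/n$.

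**Lemma 3.1.** *There are families $\mathscr A_0,\mathscr A_1,\dots$ of tuples of at most $k$ containers, with $|\mathscr A_x|\le nL^Ce^x$, that have the following property. For every tree, the containers of its leaves of volume at least $1/n$ can be split into groups belonging to $\mathscr A_{x_1},\mathsc A_{x_2},\dots$, with $\sum_ix_i\le\Theta L+C$.*

*Proof.* **Step 1: heavy and light children.** A side is *inner* if both its endpoints lie in $(0,1)$. A face is *inner* if it is not contained in the boundary of the cube. Let $B^*$ be the box $B$ with every non-inner side replaced by $[0,1]$.

The *type* of a cut is the number of endpoints in $(0,1)$ of the side that it splits. One child is called *heavy* and the other *light*. For type 2, the heavy child is the longer one. For type 1, it is the one reaching the boundary in the coordinate being cut. For type 0, it is either one. Passing to a heavy child preserves the set of inner coordinates and divides the starred volume by at most two.

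For a cut $a$, let $R_a$ be its light child, $o_a$ the number of inner sides of $R_a$, and $h_a=\log(n\operatorname{vol}R_a^*)$. Following heavy children from $R_a$ leads to a leaf $B_a$. Every leaf arises once in this way, except the one reached from the root, which has no inner side. If $\operatorname{vol}B_a\ge1/n$, then $h_a\ge0$, and $Q(R_a^*)$ determines $Q(B_a)$ up to $C(1+h_a)^d$ possibilities.

**Step 2: the groups.** Order the cuts by decreasing $h_a$, breaking ties by increasing depth. Say that $a'$ *covers* $a$ if $a'$ comes first and $R_a^*$ lies in the $K$-fold concentric dilate of $R_{a'}^*$. Here $K=K(k,d)$ is large. For $h_a\ge0$, define the cost
$$x_a=\Big(\min\Big\{(o_a-1)L,\ \min_{a'\text{ covers }a}h_{a'}\Big\}-h_a\Big)_+ .$$
If the inner minimum is smaller than $(o_a-1)L$, link $a$ to a cut $a'$ attaining it. The components of this forest define the groups.

Given $\lfloor h_a\rfloor$ and $o_a$, there are at most $Cne^{-h_a}(\log n)^{(o_a-1)_+}\le Cne^{x_a}$ choices of $Q(R_a^*)$ at the root of a component. For a cut linked to $a'$, there are at most $C(1+x_a)^de^{x_a}$ choices once $Q(R_{a'}^*)$ is known.

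Cuts with $h_a>2dL$ are isolated in the forest. Summing over $\lfloor h_a\rfloor$ shows that their leaves, together with the exceptional leaf of Step 1, have at most $n$ possible containers. Put these in $\mathscr A_0$. In any other group, the links and the numbers $\lfloor h_a\rfloor,o_a$ have $L^C$ possible values. Hence the groups of total cost at most $x$ form a family of size at most $nL^Ce^x$. It remains to prove that $\sum_ax_a\le\Theta L+C$.

**Step 3: labels.** For $0\le t\le dL$, call a cut *small* if $h_a\le t$, and *large* otherwise. Let $s_t$ be the number of large cuts. Let $n_t$ count the small cuts that satisfy $(o_a-1)L>t$ and are not covered by a small cut. Then
$$\sum_ax_a\le\int_0^{dL}n_t\,dt,\qquad n_t\le k-1-s_t .$$
We ignore those $t$ within distance $k$ of some $h_a$, which contribute at most $C$.

Process the cuts from the root down, discarding the light child of each small cut together with its subtree. Cuts inside a discarded child are small and covered by a small cut. Every retained cell $B$ has $\log(n\operatorname{vol}B^*)>t$. A small cut of a retained cell is therefore not of type 0, and it peels a slab off an inner face.

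Label the inner faces of the retained cells as follows.

- A small cut receives the label of the face it removes. The face it creates inherits this label, and the other faces keep theirs.
- A large cut creates one new label, shared by the two faces on the cut. Unless it has type 0, it also creates a new label for each inner face of its light child that is not parallel to the cut. All other faces keep their labels.

Faces with the same label have the same normal direction and the same set of inner tangential coordinates. Call the size of this set the *rank* of the label. In those coordinates, their sides are subintervals, of relative length at least $2^{-k}$, of the sides of the first face with that label. In the normal direction, the sides of the slabs peeled under one label have a connected union.

Consequently, among the small cuts with a given label, the first in our order covers all the others. Each of these cuts has $o_a-1$ equal to the rank. So, for $(j-1)L\le t<jL$, the number $n_t$ is at most the number of labels of rank at least $j$.

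**Step 4: counting labels.** If $n_t$ always vanishes, we are done. Otherwise let $j$ be the largest integer such that $n_t>0$ somewhere on $[(j-1)L,jL)$. Choose $t$ maximizing $n_t$ there, and put $s=s_t$ and $q=k-1-s$. Since $s_t$ is nonincreasing in $t$,
$$\sum_ax_a\le\big((j-1)q+n_t\big)L+C .$$
After $i$ large cuts, a retained cell has at most $i$ inner faces. A label of rank at least $j$ requires $2j+1$ inner faces, and ranks are at most $d-1$. Thus $j\le J_s$. If $j<J_s$, then $(j-1)q+n_t\le(J_s-1)q\le\Theta$.

Suppose that $j=J_s$. The first $2j$ large cuts create no label of rank at least $j$. The next creates at most one, because a cell with $2j+1$ inner faces has at most one face of rank $j$. Each later cut creates at most $2j+1$ labels, because its light child has at most $\min(s,2d)\le2j+2$ inner faces. Hence $n_t\le\min(q,M_s)$, and again $(j-1)q+n_t\le\Theta$. ∎

### 3.2 A dictionary, and the proof of Theorem 3.1(ii)

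Let $X_1',\dots,X_n'$ be an independent copy of the design. The $2n$ points together are called the *pooled points*, and $\bar N(B)$ counts those in $B$.

Lemma 5.1 singles out some *irregular* containers. With high probability, their union $\Omega$ satisfies $\bar N(\Omega)+n\operatorname{vol}\Omega\le n/\log n$. Write $\hat f=f\mathbf 1_{\Omega^c}$. By the same lemma, if $B$ is a leaf of a tree in $\mathscr P$ and $Q(B)$ is regular, then
$$\operatorname{vol}B\ge1/n,\qquad\bar N(Q(B))+n\operatorname{vol}Q(B)\le CN(B).\tag{3}$$

Given a container $Q$ and an integer $H$, sort the pooled points of $Q$ along each coordinate. Divide each sorted list into at most $H$ consecutive runs of size at most $\lceil\bar N(Q)/H\rceil$. An *$H$-grid set* consists of the points whose run indices lie in $d$ prescribed intervals. There are at most $CH^{2d}$ such sets.

Take $H=\lceil L^4\rceil$. A *brick* of $Q$ is a function $(j/H)\mathbf 1_D/\sqrt{\bar N(Q)}$ on the pooled points, where $D$ is an $H$-grid set and $j$ is an integer with $|j|\le H^2$.

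Add all single containers to $\mathscr A_{\lceil dL\rceil}$. A *letter* $w$ is obtained by choosing $x\le(\Theta+d)L$ and a tuple in $\mathscr A_x$, and summing one brick from each container of the tuple. Its *length* is $\ell(w)=x+C_0\log L$, with $C_0$ so large that
$$\sum_{\text{letters }w}e^{-\ell(w)}\le n/L^3.\tag{4}$$
A *word* is a sum of letters, and its length is the sum of their lengths. This dictionary depends only on the set of pooled points.

Every $f\in\mathscr P$ with $\|f\|=1$ can be written, on the pooled points, as
$$\hat f=\hat w+\sum_ic_i\hat w_i,\qquad c_i\ge0,\qquad\sum_ic_i=o(1).\tag{5}$$
Here $w$ is a word whose letters have disjoint supports, with $\ell(w)\le(1+o(1))\lambda^2/2$ and $|w|\le|f|$. Its Euclidean norm on the pooled points is at most $C$. The $w_i$ are letters of length at most $CL$ and pooled norm at most one.

To obtain (5), drop the leaves with irregular containers, which lie in $\Omega$. Replace every other leaf by the grid set of Lemma 5.2, and round its value toward zero to get a brick. Group the bricks by Lemma 3.1 to form $w$. The remaining terms are the rounding errors and the small sets of Lemma 5.2. The stated bounds follow from that lemma and (3).

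Let $U$ be the set of $u\in\mathbb R^n$ such that $\big|\|u\|-\sqrt n\big|\le\sqrt n/L$ and
$$|\langle u,\hat w\rangle|\le\sqrt{2\ell(w)}\,\|\hat w\|\quad\text{for every letter }w .$$
It depends only on the two designs. By (5) and the Cauchy–Schwarz inequality over the letters of $w$,
$$|\langle u,\hat f\rangle|\le\lambda\big(\|\hat f\|+o(1)\big)\qquad(u\in U,\ f\in\mathscr P,\ \|f\|=1).\tag{6}$$

We now use a device of Gluskin (1989). The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). By (4), the measure of $U$ is at least $e^{-2n/L^3}-2e^{-cn/L^2}=e^{-o(n)}$. Gaussian concentration then gives, with high probability,
$$\operatorname{dist}(\xi,U)=o(\sqrt n).\tag{7}$$
Let $u_0$ be a point of $U$ nearest to $\xi$. Since $\|\xi\mathbf 1_\Omega\|=o(\sqrt n)$ with high probability, $u=\hat u_0$ satisfies (ii). ∎

### 3.3 Proof of Theorem 3.1(iii)

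We construct random trees for which Lemma 3.1 is sharp, and show that $\xi$ is nearly a multiple of an average of them.

**The trees.** Let $s$ be the largest maximizer in (2), and write $J=J_s$, $M=M_s$ and $q=k-1-s$. Then $q<M+J$. Otherwise the value at $s+1$, which is either $(J-1)(q-1)+\min(q-1,M+2J+1)$ or $J(q-1)+1$, would be at least $(J-1)q+M$.

Put $\theta=1/(100kd)$. Independently, draw $Z$ from $P$ and $\log b_1,\dots,\log b_{J+1}$ uniformly from $[-2\theta\log n,-\theta\log n]$. If $Z$ is within $2n^{-\theta}$ of the boundary, construct nothing. Otherwise proceed as follows, where *peeling* a face means cutting off along it a slab of volume $L^3/n$.

1. Use $2J$ cuts to isolate $\{Z_i\le x_i\le Z_i+b_i,\ i\le J\}$. Peel $(q-M)_+$ of its inner faces.
2. Cut what remains of this cell at $x_{J+1}=Z_{J+1}$, and at $x_{J+1}=Z_{J+1}+b_{J+1}n^{-j\theta}$ for $0\le j\le s-2J-2$. There are now $s-2J$ cross-sections. Between them lie $s-2J-1$ layers, each with $2J$ inner lateral faces. This makes $M$ faces. Peel $\min(q,M)$ of them.

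The faces and their order are fixed in advance. We obtain a partition $T$ with $k$ leaves, including $q$ slabs $B_1,\dots,B_q$ of thickness at most $n^{-3/4}$. The slab $B_l$ has $e_l\in\{J-1,J\}$ inner tangential sides, with $e_l\ge1$ and $\sum_le_l=\Theta$.

**Three estimates.** Given $b$, each slab is a translate by $Z$ of a fixed box in its inner coordinates, and its other sides are $[0,1]$. Continuity of the density gives
$$\mathbb E\big[\mathbf 1_{B_l}(x)/P(B_l)\big]\le1+o(1)\quad\text{uniformly in }x.\tag{8}$$
Let $B',B''$ be fixed boxes of volume $L^3/n$, let $j\ne l$, and put $\mu=nP(B_l\cap B')$ and $\tilde\mu=nP(B_j\cap B'')$. Both are at most $CL^3$, and both have conditional mean at most $CL^6/n$ given $b$. We claim that
$$\mathbb E\mu^2\le\frac{CL^9}{n(\log n)^{e_l}},\qquad\mathbb E\mu\tilde\mu\le n^{-1-c}.\tag{9}$$

If $a_i,a_i'$ are the side lengths of $B_l,B'$, then $\mu\le CL^3\exp(-\frac12\sum_i|\log(a_i/a_i')|)$. Up to bounded errors, $e_l$ of the numbers $\log a_i$ are independent and uniform on intervals of length $\theta\log n$. This proves the first bound.

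For the second, let $c'=\theta/(4d)$. The event $\min(\mu,\tilde\mu)<n^{-c'}$ contributes at most $CL^6n^{-1-c'}$. On its complement, each side of $B_l$ starts within $Cn^{2c'}$ times its own length of the start of the corresponding side of $B'$. The same holds for $B_j$ and $B''$. There are two cases.

- The two slabs lie along distinct parallel hyperplanes. Their distance, which is a fixed multiple of some $b_i$ up to $O(n^{-3/4})$, is then prescribed to within $n^{-1/2}$. This event concerns $b$ only and has probability at most $n^{-1/3}$. Its contribution is at most $CL^9n^{-4/3}$.
- Otherwise, by construction, their side lengths in some coordinate differ by a factor of at least $n^\theta/3$. Given $b$, the point $Z$ is then confined to a box of volume at most $CL^3n^{-1-\theta+2dc'}$.

This proves (9).

**A second moment computation.** Call $T$ *good* if it was constructed, all its leaves hold at least $m$ observations, and $N(B_l)\ge(1-1/L)nP(B_l)$ for all $l$. This has probability tending to one. Put
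$$\varphi_l=\mathbf 1_{B_l}/\sqrt{N(B_l)},\qquad z_l=\langle\xi,\varphi_l\rangle,\qquad p_l=L^9(\log n)^{-e_l}.$$
Given the design and a good $T$, the $z_l$ are independent standard normal variables. Define $\tau_l$ by $\mathbb P(|z_l|\ge\tau_l)=p_l$, so that $\tau^2:=\sum_l\tau_l^2=(1+o(1))\lambda^2$. Let
$$I_T=\mathbf 1_{T\text{ good}}\prod_l\frac{\mathbf 1_{|z_l|\ge\tau_l}}{p_l},\qquad v_T=\sum_l\tau_l\operatorname{sgn}(z_l)\varphi_l,\qquad v=\mathbb E_T[I_Tv_T],$$
where $\mathbb E_T$ averages over $T$ only. Then $\mathbb E\langle v,\xi\rangle\ge(1-o(1))\tau^2$.

To bound $\mathbb E\|v\|^2$, take an independent copy $T'$ and consider which pairs $(B_l,B'_{l'})$ share observations. If none does, then $\langle v_T,v_{T'}\rangle=0$. By (9), at least two pairs do with probability at most $Cn^{-1-c}$. Their contribution is $o(1/n)$, since $I_T\le(\log n)^\Theta$.

If only the pair $(l,l')$ shares observations, averaging over $\xi$ gives
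$$\tau_l\tau_{l'}\rho\,\Gamma(\rho),\qquad\rho=\langle\varphi_l,\varphi'_{l'}\rangle,\qquad\Gamma(\rho)=\frac{\mathbb E[\operatorname{sgn}(zz');\,|z|\ge\tau_l,\ |z'|\ge\tau_{l'}]}{p_lp_{l'}},$$
where $z,z'$ are standard normal with correlation $\rho$. Always $|\Gamma|\le(p_lp_{l'})^{-1/2}$. Applying (9) to the slab with the larger $e_l$, we see that the case of two or more common observations contributes at most $CL/n=o(\tau^4/n)$.

With exactly one common observation, $\rho\le CL^{-3}$. The derivative in $\rho$ of a bivariate normal distribution function is its density $\phi_\rho$. Hence, in this range,
$$\Gamma'(\rho)=\frac1{p_lp_{l'}}\sum_{\pm,\pm}\phi_\rho(\pm\tau_l,\pm\tau_{l'})=(1+o(1))\tau_l\tau_{l'},\qquad\Gamma(0)=0 .$$
This last case thus contributes at most
$$(1+o(1))\sum_{l,l'}\tau_l^2\tau_{l'}^2\,\mathbb E\frac{P(B_l\cap B'_{l'})}{nP(B_l)P(B'_{l'})}\le(1+o(1))\frac{\tau^4}n,$$
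by (8). Expanding the square, we find that $\mathbb E\|nv/\tau^2-\xi\|^2=o(n)$.

Finally, $\mathbb E_TI_T\to1$ in probability. Its mean tends to one, and its second moment is at most $1+CL^6(\log n)^{2\Theta}/n$. For good $T$, we have $v_T\in\mathscr P$ and $\|v_T\|=\tau$. Therefore $|\langle r,v\rangle|\le\tau\gamma(r)\,\mathbb E_TI_T$ for all $r$, and (iii) follows. ∎

### 3.4 Proof of Theorem 3.2

Choose a fixed linear combination $F^\circ$ of trees, with leaves of positive volume, such that $e=F^\star-F^\circ$ has $L^2(P)$ norm less than $\varepsilon^4$. With high probability these trees belong to $\mathscr P$, $\|e\|\le\varepsilon^4\sqrt n$, and $\|r_0\|^2=O(n)$. Set $W_t=n^{3/5}+V_t$, so that $|\langle r,F_t-F^\circ\rangle|\le W_t\gamma(r)$ for all $r$.

**The first $t_0$ steps.** By (1), $\nu\sum_t\gamma_t^2=O(n)$, and so $W_{t_0}=O(n^{3/4})$. Some $j<t_0$ satisfies $W_j\gamma_j\le n/L$; this is a version of an argument of Jones (1987). Indeed, otherwise $W_{t_0}^2\ge2\nu t_0n/L\ge n^{3/2}/L$, and we reach the contradiction
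$$\nu\sum_{j<t_0}\gamma_j^2\ge\frac nL\sum_{j<t_0}\frac{W_{j+1}-W_j}{W_j}\ge\frac nL\log\frac{W_{t_0}}{W_0}\ge\frac{cn\log n}L .$$
Since $r_j=\xi+e-(F_j-F^\circ)$, we get $\|r_j\|^2\le\|r_j\|\,\|\xi+e\|+n/L$. Hence $\|r_{t_0}\|\le(1+2\varepsilon^4)\sqrt n$. For $u$ as in Theorem 3.1(ii), also $\langle u,r_{t_0}\rangle\ge(1-2\varepsilon^4)n$. Thus $\|r_{t_0}-u\|^2\le C\varepsilon^4n$.

**The later steps.** Let $t\ge t_0$ and $\varrho_t=\|r_t\|/\sqrt n$. By (1),
$$(1-\nu/2)\,\nu\gamma_t^2\le n\varrho_t(\varrho_t-\varrho_{t+1}).\tag{10}$$
With Theorem 3.1(i), this gives
$$\lambda\nu\sum_{j\ge t}\gamma_j\le Cn\varrho_t.\tag{11}$$

Write $r_t=\alpha_tu+r_t^\perp$, with $r_t^\perp$ orthogonal to $u$. Then $|\alpha_t|\le3$, and Theorem 3.1(iii) gives $\gamma_t\ge\lambda(|\alpha_t|-o(1))$. By part (ii),
$$\langle r_t^\perp,f_{t+1}\rangle=\gamma_t^2-\alpha_t\langle u,f_{t+1}\rangle\ge-o(1)\lambda\gamma_t .$$
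Consequently $\|r_{t+1}^\perp\|^2\le\|r_t^\perp\|^2+o(1)\lambda\nu\gamma_t+\nu^2\gamma_t^2$. Summing with (1) and (11) yields $\|r_t^\perp\|^2\le C\varepsilon^4n$, which proves the assertion about $r_t-\alpha_t\xi$.

It also yields $\gamma_t\ge\lambda(\varrho_t-C\varepsilon^2)$. While $\varrho_t\ge\varepsilon$, inequality (10) therefore gives $\lambda\nu\gamma_t\le(1+C\varepsilon)n(\varrho_t-\varrho_{t+1})$. By (11), the remaining steps add at most $C\varepsilon n$ to $\lambda V_t$. Summation completes the proof. ∎

## 4 Large sample properties

**Theorem 4.1.** *Let $d\ge2$ and $k\ge5$, and assume A1–A3. With probability tending to one, $F_\infty(X_i)=Y_i$ for all $i\le n$. Moreover,*
$$\limsup_{n\to\infty}\ \mathbb E\sup_{\sqrt n/\nu_n\le t\le\infty}\Delta(F_t)\ \le\ C\Big(\limsup_{n\to\infty}\nu_n\Big)^{c},$$
*where $c>0$ depends only on $d$, and $C$ depends only on $d,k,P,\sigma$. In particular, if $\nu_n\to0$, then $\mathbb E\Delta(F_\infty)\to0$.*

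If $|F^\star|\le M$ and $\bar F$ is $F$ truncated to $[-M,M]$, then $\int(\bar F-F^\star)^2dP\le\max(1,4M^2)\Delta(F)$. This gives the usual form of consistency.

**Corollary 4.1.** *If in addition $|F^\star|\le M$ and $\nu_n\to0$, then $\mathbb E(Y-\bar F_\infty(X))^2\to\sigma^2$ for an independent observation $(X,Y)$.*

The condition $d\ge2$ cannot be dropped. For $d=1$, with cuts midway between consecutive observations, an interpolating sum of trees is the nearest neighbor rule, which is inconsistent. Five leaves are needed to isolate a box with two inner sides. We leave the case $k\le4$ open.

For Gaussian features, Koehler et al. (2021) derived generalization from near minimality of the norm. We follow this principle, but need a different argument because the Gaussian comparison inequalities that they use are unavailable.

Fix a small $\varepsilon>0$ with $\nu_n\le\varepsilon^4$ for large $n$. Let $t\ge t_0$ be any finite iteration chosen as a function of the data. With $F^\circ$ as in Section 3.4, write
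$$F:=F_t-F^\circ=\sum_j\beta_jg_j,\qquad\beta_j>0,\quad g_j\in\mathscr P,\quad\|g_j\|=1 .$$
We work on the events of Section 3. Then $\lambda\sum_j\beta_j\le n-\sqrt n\|r_t\|+C\varepsilon n$, and $\hat F=(\xi+e-r_t)\mathbf 1_{\Omega^c}$ on the sample. Use the identity $2\langle u,\xi\rangle=\|u\|^2+\|\xi\|^2-\|u-\xi\|^2$ and the Cauchy–Schwarz inequality to obtain
$$\lambda\sum_j\beta_j-\langle u,\hat F\rangle\le\tfrac12\|u-\xi\|^2+C\varepsilon n\qquad\text{for }u\in U\cup\{\xi\}.\tag{12}$$

We next subsample this representation, as in Maurey's method (Pisier, 1981). Expanding each $g_j$ by (5) gives $\hat F=\sum_i\beta_i'\hat w_i$ on the pooled points. For fixed $\delta\in[\varepsilon,1]$, let $\pi_i$ be independent Poisson variables with means $\delta\beta_i'/\lambda$, and set
$$G=\lambda\sum_i\pi_i\hat w_i,\qquad\ell(G)=\sum_i\pi_i\ell(w_i),\qquad S(G)=\ell(G)-\langle\xi,G\rangle+\tfrac12\|G\|^2 .$$
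Expectation over the $\pi_i$ alone is denoted by $\mathbb E_*$.

The function $G$ is specified by a multiset of letters and a set of at most $n/\log n$ deleted pooled points. The family $\mathscr G$ of all such specifications depends only on the set of pooled points. By (4),
$$\sum_{G\in\mathscr G}e^{-\ell(G)}\le e^{o(n)}\prod_{\text{letters }w}\big(1-e^{-\ell(w)}\big)^{-1}=e^{o(n)}.\tag{13}$$

**Lemma 4.1.** *We have $\mathbb E_*G=\delta\hat F$ and $\mathbb E_*S(G)\le C\delta^2n$. The sum of $\operatorname{Var}_*G(x)$ over the pooled points is at most $C\delta n$.*

*Proof.* The mean is immediate. The variance bound follows from $\operatorname{Var}_*G=\delta\lambda\sum_i\beta_i'\hat w_i^2$. By the properties listed after (5),
$$\mathbb E_*\ell(G)\le\frac{\delta\lambda}2\sum_j\beta_j+o(n),\qquad\mathbb E_*\|G\|^2\le\delta^2\|\hat F\|^2+\delta\lambda\sum_j\beta_j+o(n).$$
Now apply (12) with $u=\xi$, and use $\|\hat F\|^2\le Cn$. ∎

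Thus the likelihood ratio of the shift $G$ almost pays for its description. This lets us transfer estimates from a model in which $G$ is planted in the noise, in the spirit of Achlioptas and Coja-Oghlan (2008). The first consequence is that the trees cannot pile up in groups of moderate weight.

**Lemma 4.2.** *With high probability the following holds. Let $\mathscr C$ be any family of disjoint sets of indices such that $\beta_K:=\sum_{j\in K}\beta_j\le\varepsilon^{-1/8}\lambda$ for all $K\in\mathscr C$. Then, with $F_K=\sum_{j\in K}\beta_jg_j$,*
$$\sum_{K\in\mathscr C}\|\hat F_K\|^2\le C\varepsilon^{1/8}n .$$

*Proof.* Take $\delta=\varepsilon^{1/2}$ and $\eta=\varepsilon^{1/8}$. Let $\xi''$ be an independent standard Gaussian vector, and put
$$\xi'=(1-\eta)\xi+\sqrt{1-(1-\eta)^2}\,\xi'',\qquad\phi=\operatorname{dist}(\cdot,U).$$
Condition on the designs and fix $G\in\mathscr G$. Under the density $\exp(\langle\xi,G\rangle-\|G\|^2/2)$, both $\xi-\eta G$ and $\xi'$ have law $\mathcal N((1-\eta)G,I)$.

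A centered 1-Lipschitz function $R$ of a standard Gaussian vector satisfies $\mathbb Ee^{R^2/4}\le\sqrt2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\exp\Big(\langle\xi,G\rangle-\tfrac12\|G\|^2+\tfrac1{16}\big(\phi(\xi-\eta G)-\phi(\xi')\big)^2\Big)\le\sqrt2 .$$
Sum with the weights $e^{-\ell(G)}$, and use (13) and Markov's inequality. Under the original law $\xi'$ is standard Gaussian, so (7) applies to it. Hence, with high probability,
$$\phi(\xi-\eta G)^2\le32S(G)+o(n)\quad\text{for all }G\in\mathscr G .$$

Now let $G$ be the Poisson sample, and let $u$ be a point of $U$ nearest to $\xi-\eta G$. Write $u_0-u=\eta G+y$. By Lemma 4.1,
$$\mathbb E_*\|y\|^2\le C\delta^2n,\qquad\mathbb E_*\|u-\xi\|^2\le C(\eta^2\delta+\delta^2)n .$$
By (6), there is $\lambda'=(1+o(1))\lambda$ such that all the numbers $\lambda'-\langle u,\hat g_j\rangle$ and $\lambda'-\langle u_0,\hat g_j\rangle$ are nonnegative. Their sum bounds $|\langle u_0-u,\hat g_j\rangle|$. So (12) gives
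$$\mathbb E_*\sum_j\beta_j|\langle\eta G+y,\hat g_j\rangle|\le C(\eta^2\delta+\delta^2)n.\tag{14}$$

Let $\pi_K$ be the sum of the $\pi_i$ arising from the trees in $K$. These are independent Poisson variables, with means $q_K\le2\delta/\eta\le1$. Define
$$\chi_K=\mathbf 1_{\pi_K\ge1}-(1-e^{-q_K}),\qquad R=\sum_K\chi_K\hat F_K,\qquad\Sigma=\frac1n\sum_K\|\hat F_K\|^2 .$$
The $\chi_K$ are independent and centered, with $|\chi_K|\le1$ and $\mathbb E_*[\chi_KG]=\delta e^{-q_K}\hat F_K$. Therefore
$$\mathbb E_*\langle G,R\rangle\ge c\delta\Sigma n,\qquad\mathbb E_*\|R\|^2\le2\delta\Sigma n/\eta .$$
Since $\mathbb E_*\langle\eta G+y,R\rangle$ is at most the left side of (14),
$$c\eta\delta\Sigma\le C(\eta^2\delta+\delta^2)+C\delta\sqrt{\delta\Sigma/\eta}.$$
It follows that $\Sigma\le C(\eta+\delta/\eta+\delta/\eta^3)\le C\varepsilon^{1/8}$. ∎

We deduce that, away from the sample, $F$ is close to a function from a small class. Set $\kappa=\varepsilon^{1/(48d+24)}$.

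**Lemma 4.3.** *There is a deterministic class $\mathscr B$, with $\log|\mathscr B|\le C\kappa n$, such that with high probability some $A\in\mathscr B$ satisfies $P(|F-A|>\kappa^{1/4})\le C\kappa^{1/4}$.*

*Proof.* Remove from $F$ the leaves with irregular containers. This changes $F$ only on $\Omega$, and $P(\Omega)=o(1)$.

**Clusters.** Call a remaining leaf $B$ of $g_j$ *significant* if $\|\hat g_j\mathbf 1_B\|\ge\kappa$. By (6) and (12) with $u=u_0$, we have $\sum_j\beta_j(1-\|\hat g_j\|)\le C\varepsilon n/\lambda$. Hence $\sum_j\beta_j\|g_j\mathbf 1_\Omega\|\le C\sqrt\varepsilon\,n/\lambda$, and
$$\sum_j\ \sum_{B\text{ not significant}}\beta_j\|g_j\mathbf 1_B\|\le C\kappa n/\lambda.\tag{15}$$

A significant leaf has $N(B\setminus\Omega)\ge\kappa^2N(B)$. By (3) and Lemma 5.2, it contains a $\lceil C\kappa^{-2}\rceil$-grid set $D$ of $Q(B)$ such that $\|\hat g_j\mathbf 1_D\|\ge\kappa/2$.

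Number the leaves of each tree. Group the significant leaves into *clusters* according to their number, container, set $D$ and sign. A container carries at most $C\kappa^{-4d}$ clusters. The trees of a cluster $K$ are constant and of the same sign on $D$, so $\|\hat F_K\|\ge\kappa\beta_K/2$.

Call $K$ *moderate* if $\beta_K\le\varepsilon^{-1/8}\lambda$. At most $C\varepsilon^{1/8}n/\lambda^2$ clusters are not moderate. Lemma 4.2, applied once for each leaf number, gives
$$\sum_{K\text{ moderate}}\beta_K^2\le C\kappa^{-2}\varepsilon^{1/8}n.\tag{16}$$

**Haar expansion.** Use the tensor Haar basis, which is orthonormal for Lebesgue measure. In one dimension, level $l$ consists of the functions with support of length $2^{-l}$, the constant being at level 0. The indicator of an interval of length at most $2^{-a}$ has at most two nonzero coefficients at level $l$, each bounded by $2^{-a/2}2^{-|l-a|/2}$.

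Let $Q$ have side lengths $2^{-a_i}$. A tensor Haar function is *near* $Q$ if its support meets $Q$ and its levels satisfy $2^{|l_i-a_i|}\le\kappa^{-2}$ for all $i$. At most $C\kappa^{-2d}$ functions are near a given container, and each function is near at most $C\kappa^{-2d}$ containers.

By tensorization and (3), the Haar coefficients of $g_j\mathbf 1_B$ have $\ell^1$ norm at most $C\|g_j\mathbf 1_B\|/\sqrt n$. Those not near $Q(B)$ satisfy the same bound with an extra factor $\kappa$. In particular, the coefficient sequence $\vartheta$ of $F$ has $|\vartheta|_1\le C\sqrt n/\lambda$.

Write $\vartheta=\vartheta'+\vartheta''+\vartheta'''$. Here $\vartheta'$ collects the near coefficients of leaves in moderate clusters, $\vartheta''$ collects those of leaves in the other clusters, and $\vartheta'''$ is the rest. Since $\varepsilon^{1/8}=\kappa^{6d+3}$, inequalities (15) and (16) give
$$|\vartheta'|_2^2\le\frac{C\kappa^{-6d}}n\sum_{K\text{ moderate}}\beta_K^2\le C\kappa,\qquad|\operatorname{supp}\vartheta''|\le\frac{C\kappa n}{\lambda^2},\qquad|\vartheta'''|_1\le\frac{C\kappa\sqrt n}\lambda .$$

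Keep the coordinates where $\vartheta''\ne0$ or $|\vartheta'''|>\lambda/\sqrt n$. There are at most $C\kappa n/L$ of them, and the other coordinates of $\vartheta$ have squared $\ell^2$ norm at most $C\kappa$. Next drop the Haar functions whose support has volume less than $1/n$. This costs at most $|\vartheta|_1/\sqrt n=o(1)$ in $L^1$. Finally, round the coefficients toward zero to multiples of $n^{-1/2}$, at a cost $o(1)$ in $L^2$.

The resulting function $A$ is within $C\sqrt\kappa$ of $F$ in $L^1(P)$, and Markov's inequality gives the required approximation. It uses at most $C\kappa n/L$ out of $Cn(\log n)^d$ basis functions. Its coefficients, multiplied by $\sqrt n$, are integers of total absolute value at most $n$. There are at most $e^{C\kappa n}$ such functions. ∎

*Proof of Theorem 4.1.* Interpolation follows from Theorem 3.1(i). The conclusion of Lemma 4.3 concerns $F$ only, so $A$ may be chosen as a function of the training data. Put $\zeta=\kappa^{1/8}$.

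Let $\Omega'$ consist of the pooled points in $\Omega$ and the points $X_i'$ where $|F-A|>\zeta^2$. With high probability, $|\Omega'|\le C\zeta^2n$. On the pooled points define
$$\psi=\frac{\operatorname{sgn}A}{\max(1,|A|)}\,\mathbf 1_{(\Omega')^c}.$$
Letting $A$ range over $\mathscr B$, and $\Omega'$ over all sets of at most $C\zeta^2n$ pooled points, gives a class $\Psi$ with $\log|\Psi|\le C\zeta n$. This class depends only on the set of pooled points. For our particular $\psi$, we have $|\psi F|\le2$ at every $X_i'$, and
$$\sum_i\min(1,|F(X_i')|)\le\sum_i(\psi F)(X_i')+C\zeta^2n.\tag{17}$$

A Gaussian union bound gives $\max_\Psi|\langle\psi,\xi\rangle|\le C\sqrt\zeta\,n$ with high probability. By Theorem 3.2, $\|F-(1-\alpha_t)\xi\|\le C\varepsilon\sqrt n$. Thus
$$\Big|\sum_i(\psi F)(X_i)\Big|\le C\sqrt\zeta\,n.\tag{18}$$

It remains to compare the two samples. Condition on the unordered pairs $\{X_i,X_i'\}$, which fixes $\mathscr G$ and $\Psi$. For fixed $G\in\mathscr G$ and $\psi\in\Psi$, the variables $D_i=(\psi G)(X_i')-(\psi G)(X_i)$ are independent and symmetric. Let $a=\zeta^{1/4}$. Integrating first over $\xi$, and then using $\cosh x\le e^{x^2/2}$, we get
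$$\mathbb E\exp\Big(\langle\xi,G\rangle-\tfrac12\|G\|^2+a\sum_iD_i-\frac{a^2}2\sum_iD_i^2\Big)\le1 .$$
By (13) and Markov's inequality, with high probability all $G$ and $\psi$ satisfy
$$a\sum_iD_i\le\frac{a^2}2\sum_iD_i^2+S(G)+C\zeta n .$$

Apply this to our $\psi$ and to the Poisson sample with $\delta=\sqrt\zeta$, and take $\mathbb E_*$. The sum of $(\psi F)^2$ over the pooled points is at most $Cn$, so Lemma 4.1 gives $\mathbb E_*\sum_iD_i^2\le C\delta n$. Dividing by $a\delta n$ yields
$$\frac1n\sum_i\big((\psi F)(X_i')-(\psi F)(X_i)\big)\le C\Big(a+\frac\delta a+\frac\zeta{a\delta}\Big)\le C\zeta^{1/4}.$$

Combine this with (17) and (18). Since $F$ is independent of the $X_i'$, Chebyshev's inequality gives $\int\min(1,|F|)\,dP\le C\zeta^{1/4}$ with high probability. As $F^\circ$ is within $\varepsilon^4$ of $F^\star$ in $L^2(P)$, it follows that $\Delta(F_t)\le C\kappa^{1/32}$.

The iteration $t\ge t_0$ was an arbitrary function of the data. We may choose it so that $\Delta(F_t)$ is within $1/n$ of the supremum, which includes $t=\infty$ by uniform convergence. Now use $\Delta\le1$ and let $\varepsilon^4$ decrease to $\limsup\nu_n$. If this limit is not small, the asserted bound is trivial. ∎

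## 5 Some technical lemmas

**Lemma 5.1.** *As a function of the two designs, some containers can be declared irregular in such a way that:*

*(i) their union $\Omega$ satisfies $\bar N(\Omega)+n\operatorname{vol}\Omega\le n/\log n$ with high probability;*

*(ii) if $Q(B)$ is regular, then $\bar N(Q(B))+n\operatorname{vol}Q(B)\le C(N(B)+L)$, and $N(B)\ge L$ implies $\operatorname{vol}B\ge1/n$.*

*Proof.* Put $v=n\operatorname{vol}Q$ and let $C_1$ be large. Declare $Q$ irregular if one of the following holds:

- $\bar N(Q)>C_1(v+L)$;
- $v>C_1(N(B)+L)$ for some box $B\subset Q$ with $\operatorname{vol}B\ge4^{-d}\operatorname{vol}Q$;
- $v\le4^d$ and $N(Q)\ge L$.

Then (ii) is immediate. A box as in the second condition contains a cell of the regular subdivision of $Q$ into $4^{d+1}$ parts per side. Binomial tail bounds therefore show that $Q$ is irregular with probability at most $Ce^{-cv-4dL}$.

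By the Cauchy–Schwarz inequality, the expected contribution of $Q$ to $\bar N(\Omega)+n\operatorname{vol}\Omega$ is at most $Cve^{-cv-2dL}$. The sum over all containers is at most $Cn(\log n)^{-d-1}$, and Markov's inequality gives (i). ∎

**Lemma 5.2.** *Let $B$ be a box in a container $Q$. The pooled points of $B$ split into an $H$-grid set $D$ of $Q$ and the pooled points of at most $2d$ boxes, each holding at most $\bar N(Q)/H$ of them.*

*If $Q=Q(B)$ is regular and $H=\lceil L^4\rceil$, then $\mathbf 1_B=\mathbf 1_D+\sum_i\mathbf 1_{D_i}$ on the pooled points outside $\Omega$. Here $D_i$ is an $H$-grid set of a container $Q_i$, and $\sum_i\sqrt{\bar N(Q_i)}\le CL^{-1}\sqrt{\bar N(B)}$.*

*Proof.* In each coordinate, retain the runs lying entirely in the corresponding side of $B$. This defines $D$. Any other point of $B$ belongs, in some coordinate, to one of at most two partly included runs. Classify these points by the first such coordinate and by the run. Each class is the trace of a box and a proper subset of a run. This proves the first statement.

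For the second, repeat the splitting on every nonempty remaining box, inside its own container. Discard boxes with irregular containers, since they lie in $\Omega$. Any other nonempty box $B'$ satisfies $\bar N(Q(B'))\le CL\bar N(B')$, by Lemma 5.1. Thus generation $j$ has at most $(2d)^j$ boxes, each holding at most $(CL^{-3})^j\bar N(B)$ points. The process terminates, and
$$\sum_i\sqrt{\bar N(Q_i)}\le C\sqrt{L\bar N(B)}\sum_{j\ge1}(CL^{-3/2})^j\le CL^{-1}\sqrt{\bar N(B)}.\qquad∎$$

**Lemma 5.3.** *With high probability, $\gamma(r)\ge c\sqrt{L/n}\,\|r\|$ for all $r\in\mathbb R^n$.*

The proof reveals one coordinate digit by digit and then takes a union bound over $r$. Wei (2026) uses this scheme for the discrepancy of random points with respect to rectangles.

*Proof.* Normalize $\|r\|^2=n$. With high probability, no observation is among the $2m$ smallest or $2m$ largest in both of the first two coordinates. Every observation is then the difference of two leaves of trees in $\mathscr P$, holding $m+1$ and $m$ points. So $|r_i|\le2\sqrt{m+1}\,\gamma(r)$, which settles the case $\max_i|r_i|>L^2$.

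Otherwise let $K=\lceil L^{10}\rceil$ and round $r$ toward zero to multiples of $1/K$. There are $e^{O(n\log L)}$ rounded vectors. Fix one, still denoted by $r$; it satisfies $\|r\|^2\ge0.9n$.

Condition on all coordinates of the design except the first, and reveal the first $\lfloor\frac12\log_2n\rfloor$ binary digits of the first coordinates, one stage at a time. At each stage, sort the observations of each current dyadic strip by their second coordinate and divide them into blocks of $K$. At most $K\sqrt n$ points are left over. At least $cnL^{-14}$ blocks therefore satisfy $\sum r_i^2\ge K/2$.

Given the past, the next digits are independent, with probabilities in $[c,1-c]$. In such a block, the sum $R$ of the $r_i$ whose next digit is zero has variance $s^2\ge cK$.

We use the following consequence of Feller (1943). For a sum of independent centered variables with total variance $s^2$, each bounded by $as$, the probability of exceeding $xs$ is at least $cx^{-1}e^{-x^2/2}$, provided that $x\ge1$ and $ax^3$ is sufficiently small. Take $a=CL^{-3}$ and $x=\sqrt L/2$, and apply this in the direction of the sign of $\mathbb ER$. It gives $|R|\ge c\sqrt{KL}$ with conditional probability at least $(\log n)^{-1/2}$.

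Blocks of one stage are conditionally independent. The probability that none succeeds at any stage is thus at most $\exp(-cnL^{-14}\sqrt{\log n})$, which survives the union bound over rounded vectors.

A successful block gives a box defined by at most four cuts. It holds at most $K$ observations, and at least $|R|/L^2\ge m$. Perform the cuts in turn, omitting any that would separate fewer than $m$ observations. All the resulting leaves have the required size, and the box gains at most $4m$ points. These points and the rounding change its sum by at most $4mL^2+1=o(\sqrt{KL})$. Hence $\gamma(r)\ge c\sqrt L$. ∎
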